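\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}

\title{Maxima of Weibull mixtures with truncated heavy-tailed impurity:\\
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Panov and Morozova described the limit laws for the maximum of a Weibull sample
containing a vanishing proportion of truncated regularly varying observations.
We replace their case analysis by a short argument based on the expected numbers
of exceedances of two levels. It needs no power-rate assumptions, and it gives
their five non-Gumbel laws by one formula. Parts of their statement are false as
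printed, notably the claim that in three regimes every normalisation has a
degenerate limit. We give counterexamples to these parts, prove corrected
versions of them, and prove the rest as stated.
\end{abstract}

\section{Introduction}

Let $Z_n$ be the largest of $k_n$ independent observations
$X_{n1},\dots,X_{nk_n}$ with the distribution function
\begin{equation}\label{model}
(1-\eps_n)F_1(x)+\eps_n\frac{F_2(\min\{x,M_n\})}{F_2(M_n)},
\qquad k_n\to\infty,\quad \eps_n\to0,\quad M_n\to\infty,
\end{equation}
where $\eps_n\in(0,1)$. The components have the tails
\[
\bar F_1(x)=e^{-\lambda x^\tau}\quad(x\ge0),\qquad
\bar F_2(x)=x^{-\alpha}L(x)\quad(x\ge m).
\]
Here $\lambda,\tau,\alpha>0$, the number $m\ge0$ is the left endpoint of $F_2$,
and $L$ is continuous and slowly varying. The second component, a truncated
regularly varying (RV) law, is called the impurity.

Sums in models of this kind were studied by Grabchak and Molchanov (2015) and by
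Panov (2017). The maximum is the subject of the main theorem of Panov and
Morozova (2021), which is Theorem~2 in \cite{PM}.\footnote{All references to
\cite{PM} are to the arXiv version of March 2021.} It distinguishes three rates
of $k_n\eps_n$, three rates of $M_n$ and three types of behaviour of $L$, and
lists six limit laws. The proof, the only one known to us, goes through these
combinations in turn and relies on a second case analysis for the untruncated
model.

Two observations make this unnecessary. First, the limit depends on the mean
number of untruncated impurities above the typical Weibull maximum and above
$M_n$. Once these two numbers are taken as parameters, one substitution gives
all the Gumbel cases and another gives the other five laws
(Section~\ref{sec:general}). Second, the conditions on $k_n\eps_n$ and on $M_n$
are the same conditions imposed on two different levels, so one estimate deals
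with all six (Section~\ref{sec:power}).

The ingredients are classical. We start, as \cite{PM} does, from the Poisson
approximation for exceedances; see Leadbetter, Lindgren and Rootz\'en (1983,
Theorem~1.5.1). The mean number of observations above the truncation level is the
quantity by which Chakrabarty and Samorodnitsky (2012) define soft and hard
truncation. A related quantity is used by Beirlant, Fraga Alves and Gomes (2016).
Products of extreme value laws arise for competing samples in Cao and Zhang
(2021), and limits cut off on the left by a competitor appear, under power
normalisation, in Hu et al.\ (2023).

The theorem of \cite{PM} cannot be proved word for word, because it fails at four
points.
\begin{enumerate}
\item In three regimes it asserts that every normalisation gives a degenerate
limit. This holds for a class of normalisations that includes all pure scalings,
but it fails in general in each of the three. The list of limit laws and the
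``only if'' assertions do not extend to these regimes either
(Section~\ref{sec:hard}).
\item Its law (IV) is a point mass. In that regime there is a Gumbel limit, which
has to be added to the list of Gumbel cases.
\item Its rate conditions are not exhaustive, and the ``only if'' assertions fail
for arrays that satisfy none of them (Remark~\ref{rem:gap}).
\item The values it gives at jump points are attained with a suitable scale, but
not always with the scale it proposes (Remark~\ref{rem:jump}).
\end{enumerate}
Theorem~\ref{thm2} below is the theorem of \cite{PM} with these corrections and
with no additional assumption on the model. Its proof is contained in
Appendices~\ref{appA} and~\ref{appB}.

\section{Weibull-truncated RV mixture with general rates}\label{sec:general}

Put $N_n=k_n\eps_n$ and
\[
b_n=(\lambda^{-1}\log k_n)^{1/\tau},\qquad a_n=\frac{b_n}{\tau\log k_n},\qquad
W_n(v)=k_n\bar F_1(v),\qquad T_n(v)=N_n\bar F_2(v).
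\]
Thus $W_n(b_n)=1$. We describe the array by the numbers
\[
p_n=T_n(b_n),\qquad q_n=T_n(M_n),\qquad
w_n=W_n(M_n)=k_ne^{-\lambda M_n^\tau}.
\]
When $N_n\to\infty$, let $d_n$ be any sequence with $T_n(d_n)\to1$. Since $L$ is
continuous, the quantile $F_2^{\leftarrow}(1-1/N_n)$ used in \cite{PM} is one
such sequence.

We write $\Rightarrow$ for convergence in law, $y_+=\max\{y,0\}$ and
$\Lambda(x)=\exp(-e^{-x})$. For $p\in(0,\infty]$ and $q\in[0,\infty)$ define
\[
H_{p,q}(x)=
\begin{cases}
\exp\{-(x^{-\alpha}-q)_+\},& x>0\text{ and }x\ge p^{-1/\alpha},\\
0,&\text{otherwise}.
\end{cases}
\]
If $p\le q$, this is a point mass. If $p>q$, it is a non-degenerate law with
endpoints $p^{-1/\alpha}$ and $q^{-1/\alpha}$, and with mass $e^{q-p}$ at the
left one. It is therefore never of Gumbel type, and it is of Fr\'echet type only
for $(p,q)=(\infty,0)$.

\begin{theorem}\label{thm1}
The following statements hold for the model \eqref{model}.
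\begin{enumerate}[(a)]
\item Suppose that $p_n$ is bounded and $(p_n-q_n)_+\to0$, or that
$w_n\to\infty$. Then $(Z_n-b_n)/a_n\Rightarrow\Lambda$.
\item If $p_n\to p\in(0,\infty]$ and $q_n\to q\in[0,\infty)$, then
$Z_n/d_n\Rightarrow H_{p,q}$.
\item If $q_n\to\infty$, then $Z_n/\max\{b_n,M_n\}\to1$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

By an \emph{affine limit} we mean a non-degenerate limit in law of
$(Z_n-c_n)/s_n$ with deterministic $s_n>0$ and $c_n\in\R$. The convergence to
types theorem \cite[Theorem~1.2.3]{LLR} says that any two affine limits of a
sequence differ only by location and scale. It turns Theorem~\ref{thm1} into a
criterion.

\begin{corollary}\label{cor}
Assume that there is no subsequence along which $p_n\to\infty$, $q_n\to\infty$
and $w_n$ stays bounded. Then every affine limit has the type of $\Lambda$ or of
some $H_{p,q}$ with $p>q$. A Gumbel limit exists if and only if
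$(p_n-q_n)_+\to0$. A Fr\'echet limit exists if and only if $p_n\to\infty$ and
$q_n\to0$.
\end{corollary}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

\section{Weibull-truncated RV mixture with power rates}\label{sec:power}

The rate conditions of \cite{PM} are as follows, where $c,\breve c>0$ are
constants:
\begin{align}
&N_n^{-\beta}\log k_n\to\infty\quad\text{for some }\beta>\tau/\alpha,\tag{A1}\\
&N_n^{-\beta}\log k_n\to0\quad\text{for some }\beta\in(0,\tau/\alpha),\tag{A2}\\
&N_n=c(\log k_n)^{\alpha/\tau},\tag{A3}\\[1ex]
&N_n^{-\gamma}M_n\to\infty\quad\text{for some }\gamma>1/\alpha,\tag{M1}\\
&N_n^{-\gamma}M_n\to0\quad\text{for some }\gamma\in(0,1/\alpha),\tag{M2}\\
&M_n=\breve cN_n^{1/\alpha}.\tag{M3}
\end{align}
As in that paper, assume that $L(x)\to\tilde c\in[0,\infty]$ as $x\to\infty$. Put
\[
p_*=\lambda^{\alpha/\tau}c\tilde c,\qquad
q_*=\breve c^{-\alpha}\tilde c,\qquad
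\rho=\lambda^{1/\tau}\breve c\,c^{1/\alpha}.
\]
Table~\ref{tab} contains every regime of \cite[Theorem~2]{PM}. Rows 1 and 2 cover
its Gumbel cases, row 3 its Fr\'echet cases, rows 4--7 its special cases
(I)--(IV), and row 8 the cases in which it asserts degeneracy.

\begin{table}[ht]
\centering
\caption{Regimes and limit laws. The lines within a row are alternatives, and
$p,q,w$ denote the limits of $p_n,q_n,w_n$.}\label{tab}
\smallskip
\begin{tabular}{c|l|l|l}
\hline
Row & Assumptions & Consequence & Limit\\ \hline
1 & $N_n$ bounded & $p=0$ & Gumbel\\
  & (A1) & &\\
  & (A3), $\tilde c=0$ & &\\ \hline
2 & (A2), (M2), $w_n\to\infty$ & $w=\infty$ & Gumbel\\
  & (A3), (M2) & &\\
  & (A3), (M3), $\rho<1$ & &\\ \hline
3 & (A2), (M1) & $p=\infty,\ q=0$ & $H_{\infty,0}$, Fr\'echet\\
  & (A3), (M1), $\tilde c=\infty$ & &\\
  & (A2), (M3), $\tilde c=0$ & &\\ \hline
4 & (A3), (M1), $0<\tilde c<\infty$ & $p=p_*,\ q=0$ & $H_{p_*,0}$, law (I)\\ \hline
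5 & (A2), (M3), $0<\tilde c<\infty$ & $p=\infty,\ q=q_*$
  & $H_{\infty,q_*}$, law (II)\\ \hline
6 & (A3), (M3), $0<\tilde c<\infty$, $\rho>1$ & $p=p_*>q=q_*$
  & $H_{p_*,q_*}$, law (III)\\ \hline
7 & (A3), (M3), $0<\tilde c<\infty$, $\rho=1$ & $p=q=q_*$
  & $H_{q_*,q_*}$, law (IV);\\
  & & & also Gumbel\\ \hline
8 & (A2), (M2), $w_n\not\to\infty$ & $p=q=\infty$ & see Theorem~\ref{thm2}(iv)\\
  & (A2), (M3), $\tilde c=\infty$ & & and Section~\ref{sec:hard}\\
  & (A3), (M3), $\tilde c=\infty$, $\rho\ge1$ & &\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm2}
In the model \eqref{model}, let $L(x)\to\tilde c\in[0,\infty]$.
\begin{enumerate}[(i)]
\item In rows 1, 2 and 7 of Table~\ref{tab}, $(Z_n-b_n)/a_n\Rightarrow\Lambda$.
\item In rows 3--7, $Z_n/d_n\Rightarrow H_{p,q}$ with the indicated $p$ and $q$.
In rows 4, 6 and 7 one may take $d_n=(\tilde cN_n)^{1/\alpha}$, and then at the
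jump point
\begin{equation}\label{jump}
\P\{Z_n\le d_np^{-1/\alpha}\}\to e^{-1-p+q}.
\end{equation}
\item In rows 1--7 there are no affine limits of other types. In particular,
among these arrays a Gumbel limit exists exactly in rows 1, 2 and 7, and a
Fr\'echet limit exactly in row 3.
\item In row 8, let $v_n(x)$ be any normalisation, linear or not, such that
$v_n(x)\sim v_n(y)$ holds for no pair $x\ne y$. Then $\P\{Z_n\le v_n(x)\}$ has a
limit in $(0,1)$ for at most one $x$, so no non-degenerate limit law arises. This
applies to $v_n(x)=s_nx+c_n$ whenever $c_n=O(s_n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\begin{remark}\label{rem:gap}
Gumbel and Fr\'echet limits also occur outside the table. Take
$\alpha=\lambda=\tau=1$, $\bar F_2(x)=1/x$ for $x\ge1$, $k_n=M_n=n$ and
$N_n=(\log n)(\log\log n)^{\pm1}$. Then $N_n\to\infty$ and none of (A1)--(A3)
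holds. Since $p_n=(\log\log n)^{\pm1}$ and $q_n\to0$, Theorem~\ref{thm1} gives a
Fr\'echet limit for the plus sign and a Gumbel limit for the minus sign.
Corollary~\ref{cor} is the criterion that covers such arrays.
\end{remark}

\begin{remark}\label{rem:jump}
The values \eqref{jump} are those printed in \cite{PM}. For the quantile scale
proposed there, $d_n^\alpha=N_nL(d_n)$, and hence
\[
W_n(d_np^{-1/\alpha})=k_n^{\,1-(L(d_n)/\tilde c)^{\tau/\alpha}}.
\]
By \eqref{key} below, \eqref{jump} then holds if and only if
$(L(d_n)-\tilde c)\log k_n\to0$. This fails when $L(x)=1+1/\log x$ for large $x$,
because $\log d_n\sim\tau^{-1}\log\log k_n$. Convergence in law is not affected.
\end{remark}

\section{Weibull-truncated RV mixture with hard truncation}\label{sec:hard}

In row 8 the maximum is concentrated near $\max\{b_n,M_n\}$, but it may fluctuate
on a finer scale. The next result shows that the restriction in
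Theorem~\ref{thm2}(iv) cannot be dropped. It is not needed for the proof of that
theorem.

\begin{theorem}\label{thm3}
\leavevmode
\begin{enumerate}[(i)]
\item Let $q_n\to\infty$ in the model \eqref{model}. Suppose that $F_2$ is
eventually differentiable and satisfies the von Mises condition
$xF_2'(x)/\bar F_2(x)\to\alpha$. Put $h_n=M_n/(\alpha q_n)$. Then, uniformly in
$v\in\R$,
\begin{equation}\label{hard}
\P\{Z_n\le v\}=\Lambda\Bigl(\frac{v-b_n}{a_n}\Bigr)
\exp\Bigl\{-\frac{(M_n-v)_+}{h_n}\Bigr\}+o(1).
\end{equation}
If moreover $\liminf M_n/b_n>1$, then $(M_n-Z_n)/h_n$ converges to the standard
exponential law.
\item For every distribution function $H$ there is a model \eqref{model}
satisfying (A2), (M2), $w_n\to0$ and $L(x)\to1$, in which
$Z_n-c_n\Rightarrow H$ for some constants $c_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{appD}.
\end{proof}

The exponential limit in (i) is the one familiar from a fixed truncation level;
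see \cite{BFG} and \cite[Appendix~C]{PM}. Part (ii) is in the spirit of Green
(1976), who showed that every law is a subsequential limit of normalised i.i.d.\
maxima. It implies that, under the assumptions of \cite{PM} alone, no law can be
excluded as a limit in row 8.

\begin{example}
Let $\alpha=\lambda=\tau=1$ and $k_n=n$, so that $b_n=\log n$. Take
$\bar F_2(x)=1/x$ for $x\ge1$, $N_n=4\log^2n$ and $M_n=2\log n$. Then (A2) and
(M2) hold with $\beta=\gamma=3/4$, while $w_n=1/n$ and $h_n=1$. So the array
belongs to row 8, and yet
\[
\P\{Z_n\le2\log n+x\}\to\min\{e^x,1\},\qquad x\in\R.
\]
The tail $\bar F_2(x)=(1+\log x)/x$, $x\ge1$, also satisfies the von Mises
condition, and it has $\tilde c=\infty$. With this tail the choices
\[
(N_n,M_n)=(\log^2n,\,2\log n),\quad(\log^2n,\,\log^2n),\quad(\log n,\,2\log n)
\]
fall under the three lines of row 8, in order. In each of them $M_n\ge2b_n$ for
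large $n$, so each has an affine limit.
\end{example}

In these examples $v_n(x)=M_n+h_nx$ lies below $M_n$ for some $x$ and above it
for others. This possibility is missed in Step~2 of \cite[Appendix~D]{PM}.

\section{Conclusion}

\begin{enumerate}
\item All six laws of \cite{PM} come from evaluating one approximation at the
levels $b_n+a_nx$ and $d_nx$. The rate conditions and the limit of $L$ serve only
to compute the limits of $p_n$, $q_n$ and $w_n$.
\item Corollary~\ref{cor} gives necessary and sufficient conditions for Gumbel
and Fr\'echet limits, unless $p_n,q_n\to\infty$ with $w_n$ bounded along some
subsequence.
\item In that remaining situation pure scaling gives only degenerate limits.
After centring, the law of the maximum is described by \eqref{hard} under the von
Mises condition, and the limit can be arbitrary without it.
\end{enumerate}

\appendix

\section{Proof of Theorem~\ref{thm1}}\label{appA}

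\textbf{Step 1. The approximation.} Put $I_n(v)=(T_n(v)-q_n)_+$. By
\eqref{model},
\[
k_n\P\{X_{n1}>v\}=(1-\eps_n)W_n(v)+I_n(v)/F_2(M_n),
\]
and both coefficients on the right tend to $1$. Recall that
$(1-t_n/k_n)^{k_n}\to e^{-t}$ whenever $0\le t_n\le k_n$ and
$t_n\to t\in[0,\infty]$. Hence, for every real sequence $v_n$,
\begin{equation}\label{key}
\P\{Z_n\le v_n\}=\exp\{-W_n(v_n)-I_n(v_n)\}+o(1),
\end{equation}
as one sees along any subsequence on which $W_n(v_n)+I_n(v_n)$ converges in
$[0,\infty]$.

We use one fact about each tail. By the definition of $b_n$,
\begin{equation}\label{W}
W_n(v)=k_n^{\,1-(v/b_n)^\tau},\qquad v\ge0.
\end{equation}
If $u_n\to\infty$ and $v_n/u_n\to x\in[0,\infty]$, then
\begin{equation}\label{T}
T_n(v_n)/T_n(u_n)\to x^{-\alpha}.
\end{equation}
For $v_n=xu_n$ with $0<x<\infty$ this is the definition of regular variation, and
the general case follows because $\bar F_2$ is monotone.

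\medskip\noindent
\textbf{Step 2. Part (a).} Let $v_n=b_n+a_nx=b_n(1+x/(\tau\log k_n))$. Then
$W_n(v_n)\to e^{-x}$ by \eqref{W}, so it suffices to show that $I_n(v_n)\to0$.
Under the first hypothesis this holds because $T_n(v_n)=p_n+o(1)$ by \eqref{T}.
Under the second, $W_n(v_n)<W_n(M_n)$ for large $n$, so that $v_n>M_n$ and
$I_n(v_n)=0$.

\medskip\noindent
\textbf{Step 3. Part (b).} Here $N_n=p_n/\bar F_2(b_n)\to\infty$, and so
$d_n\to\infty$. Since $T_n(b_n)/T_n(d_n)\to p$, relation \eqref{T} shows that the
only limit point of $b_n/d_n$ in $[0,\infty]$ is $p^{-1/\alpha}$. For $x>0$,
\eqref{T} and \eqref{W} now give
\[
I_n(d_nx)\to(x^{-\alpha}-q)_+,\qquad
W_n(d_nx)\to
\begin{cases}
\infty,&x<p^{-1/\alpha},\\
0,&x>p^{-1/\alpha}.
\end{cases}
\]
For $x\le0$ we have $W_n(d_nx)=k_n\to\infty$. Insert these limits into
\eqref{key}.

\medskip\noindent
\textbf{Step 4. Part (c).} Let $\mu_n=\max\{b_n,M_n\}$ and $0<\delta<1$. At the
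level $(1+\delta)\mu_n$ we have $I_n=0$, and $W_n\to0$ by \eqref{W}. At the level
$(1-\delta)\mu_n$ the sum $W_n+I_n$ is at least the smaller of
\[
W_n((1-\delta)b_n)=k_n^{\,1-(1-\delta)^\tau}
\quad\text{and}\quad
I_n((1-\delta)M_n)\sim\bigl((1-\delta)^{-\alpha}-1\bigr)q_n,
\]
and both tend to infinity. By \eqref{key},
$\P\{(1-\delta)\mu_n<Z_n\le(1+\delta)\mu_n\}\to1$. \qed

\section{Proof of Theorem~\ref{thm2}}\label{appB}

\textbf{Step 1. The column ``Consequence''.} Recall that $x^{-\delta}L(x)\to0$
and $x^\delta L(x)\to\infty$ for every $\delta>0$
\cite[Proposition~1.3.6]{BGT}. For any sequence $u_n\to\infty$ it follows that
\[
T_n(u_n)=N_nu_n^{-\alpha}L(u_n)\to
\begin{cases}
0&\text{if }N_n^{-\gamma}u_n\to\infty\text{ for some }\gamma>1/\alpha,\\
\infty&\text{if }N_n^{-\gamma}u_n\to0\text{ for some }\gamma\in(0,1/\alpha),\\
C^{-\alpha}\tilde c&\text{if }u_n=CN_n^{1/\alpha},
\end{cases}
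\]
since eventually $N_n\le u_n^{1/\gamma}$ in the first case and
$N_n\ge u_n^{1/\gamma}$ in the second. For $u_n=M_n$ the three hypotheses are
(M1)--(M3), and they give $q=0,\infty,q_*$ respectively. For $u_n=b_n$ they are
(A1)--(A3), with $\gamma=\beta/\tau$ and $C=\lambda^{-1/\tau}c^{-1/\alpha}$, and
they give $p=0,\infty,p_*$.

As $p_*=\rho^\alpha q_*$, this accounts for every row except the last two lines
of row 2. In those lines $M_n/b_n\to0$ and $M_n/b_n=\rho<1$ respectively, so
$w_n\to\infty$ by \eqref{W}.

\medskip\noindent
\textbf{Step 2. The four assertions.} Assertion (i) follows from
Theorem~\ref{thm1}(a), and the convergence in law in (ii) from
Theorem~\ref{thm1}(b). In rows 4, 6 and 7 the scale
$d_n=(\tilde cN_n)^{1/\alpha}$ satisfies $T_n(d_n)=L(d_n)/\tilde c\to1$ and
$d_np^{-1/\alpha}=b_n$. Since $W_n(b_n)=1$ and $I_n(b_n)\to p-q$, formula
\eqref{key} gives \eqref{jump}. We have now found an affine limit in each of rows
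1--7, so (iii) follows by convergence to types.

For (iv), Theorem~\ref{thm1}(c) shows that $\P\{Z_n\le v_n(x)\}$ can have a limit
in $(0,1)$ only if $v_n(x)\sim\max\{b_n,M_n\}$. By hypothesis this happens for at
most one $x$, whereas a non-degenerate distribution function takes values in
$(0,1)$ on an interval of positive length. If $v_n(x)=s_nx+c_n$ with
$c_n=O(s_n)$, the hypothesis holds because $v_n(x)=O(s_n)$ and
$v_n(y)-v_n(x)=s_n(y-x)$. \qed

\section{Proof of Corollary~\ref{cor}}\label{appC}

Every subsequence has a further subsequence along which
$(p_n,q_n,w_n)\to(p,q,w)\in[0,\infty]^3$. Along it one of two things happens.
\begin{itemize}
\item If $p>q$, then $(p_n-q_n)_+\to p-q>0$, and Theorem~\ref{thm1}(b) gives the
affine limit $H_{p,q}$.
\item If $p\le q$, then by assumption $p<\infty$ or $w=\infty$. In the latter
case eventually $M_n<b_n$ and hence $p_n\le q_n$. In both cases
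$(p_n-q_n)_+\to0$, and Theorem~\ref{thm1}(a) gives the affine limit $\Lambda$.
\end{itemize}
By convergence to types, an affine limit of the whole sequence has the type found
along each such subsequence. This proves the list of types and the necessity of
both conditions. Conversely, if $(p_n-q_n)_+\to0$, only the second alternative
occurs, and so $(Z_n-b_n)/a_n\Rightarrow\Lambda$ along the whole sequence. The
sufficiency of the Fr\'echet condition is contained in Theorem~\ref{thm1}(b).
\qed

\section{Proof of Theorem~\ref{thm3}}\label{appD}

\textbf{Step 1. Part (i).} We have $h_n=o(M_n)$. For $x<0$ the mean value theorem
gives points $\xi_n\sim M_n$ such that
\[
I_n(M_n+h_nx)=|x|h_nN_nF_2'(\xi_n)\sim|x|h_n\frac{\alpha T_n(\xi_n)}{\xi_n}\to|x|,
\]
where the last step uses \eqref{T}. For $x\ge0$ the left-hand side is zero. Thus
\[
e^{-I_n(M_n+h_nx)}\to\min\{e^x,1\},\qquad e^{-W_n(b_n+a_nx)}\to\Lambda(x).
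\]
The functions on the left are non-decreasing with values in $[0,1]$, and the
limits are continuous distribution functions. Both convergences are therefore
uniform in $x$. As \eqref{key} holds for every sequence $v_n$, we obtain
\eqref{hard}. If $\liminf M_n/b_n>1$, the first factor in \eqref{hard} tends to
$1$ at $v=M_n+h_nx$, which gives the exponential limit.

\medskip\noindent
\textbf{Step 2. Part (ii).} Define $\varphi_n$ on $[-n,n]$ by
$\varphi_n(-n)=n$, $\varphi_n(n)=0$,
\[
\varphi_n(x)=n\int_x^{x+1/n}\min\{n,-\log H(y)\}\,dy\qquad(|x|\le n-1),
\]
and linear interpolation on the two remaining intervals. Then $\varphi_n$ is
continuous and non-increasing, and $e^{-\varphi_n(x)}\to H(x)$ at every
continuity point of $H$. Take $\alpha=\lambda=\tau=1$ and
\[
M_n=4^n,\qquad k_n=M_n^3,\qquad N_n=\tfrac12M_n(M_n-2n),\qquad c_n=M_n-n.
\]
Then $\eps_n\to0$ and $w_n\to0$, and (A2) and (M2) hold with
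$\beta=\gamma=3/4$. On the disjoint intervals $[M_n-2n,M_n]$ put
\[
\bar F_2(c_n+x)=\frac1{M_n}+\frac{\varphi_n(x)}{N_n},\qquad|x|\le n,
\]
and put $\bar F_2(v)=1/v$ at all other points $v\ge1$. By the choice of $N_n$,
the two formulas agree at the ends of each interval, so $\bar F_2$ is continuous
and non-increasing. The ratio of these ends tends to $1$, so
$L(v)=v\bar F_2(v)\to1$. Finally, for fixed $x$ we have $W_n(c_n+x)\to0$, and
$I_n(c_n+x)=\varphi_n(x)$ once $n\ge|x|$. By \eqref{key},
$Z_n-c_n\Rightarrow H$. \qed

\end{document}
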